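\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{Solving Softmax Attention Regression at Every Temperature\\ via an Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Yin and Zhang studied regression against proxies of the attention matrix, such as $\exp(AA^\top)$ with rows of norm at most $1$. We study regression against the attention matrix $P=D^{-1}\exp(QK^\top)$ itself, for arbitrary $Q,K\in\R^{n\times d}$ with $d$ fixed and logits bounded by $\beta$. We show that the problem behaves like a general linear system of order $w$, where $w=1$ for $d\leq2$, $w=\min\{n,\beta\}^{1/2}$ for $d=3$, and $w=\min\{n,\beta^{(d-2)/2}\}$ for $d\geq4$.

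We give a deterministic algorithm with running time $\wt O(n+w^\omega)$, where $\omega$ is the exponent of matrix multiplication. Its dependence on the condition number and the accuracy is polylogarithmic. In particular, at every temperature the time is $\wt O(n)$ for $d=2$ and $\wt O(n^{1.19})$ for $d=3$. Conversely, for all $n$ and $\beta$, the problem is as hard as solving an arbitrary dense system of order $\wt\Omega(w)$ when $d=3$, and an arbitrary system with $\wt\Omega(w)$ nonzero entries when $d\geq4$.

The algorithm rests on an area law. The approximate rank of $P$ can grow like $\beta^{(d-1)/2}$, but for every set of keys, the interaction across the boundary of a box of query directions has approximate rank $\wt O(\beta^{(d-2)/2})$.
\end{abstract}

\section{Introduction}

A good preconditioner solves a least squares problem in time that depends only logarithmically on the accuracy and the condition number. For a tall matrix, sketching supplies one. For an $n\times n$ matrix generated by $n$ short vectors, a preconditioner has to come from the structure of the matrix, since even writing the matrix down takes quadratic time.

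The attention matrix is the most prominent matrix of this kind. Given queries $q_1,\ldots,q_n$ and keys $k_1,\ldots,k_n$, the rows of $Q,K\in\R^{n\times d}$, it is
\begin{align*}
P:=D^{-1}\exp(QK^\top),\qquad D:=\diag(\exp(QK^\top){\bf 1}_n),
\end{align*}
with $\exp$ applied entrywise. Song, Yin and Zhang~\cite{syz24} proposed to solve regressions against proxies of $P$, hoping to get around the bounded entries that fast attention algorithms need~\cite{as23}. Their attention kernel regression takes $Q=K=A$ and drops $D$. Their algorithms for it still assume rows of norm at most $1$, and pay polynomially for the accuracy and for the condition number or the norm of the solution.

We consider the problem that this proxy stands for.

\begin{definition}[Softmax Attention Regression]\label{def:problem}
The input is $Q,K\in\R^{n\times d}$, a bound $\beta\geq2$ on all $|\langle q_i,k_j\rangle|$, a response $b\in\R^n$, and parameters $R\geq1$ and $\epsilon\in(0,1/2]$. The goal is to find $x'\in\R^n$ with
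\begin{align*}
\|Px'-b\|_2\leq\OPT_R(b)+\epsilon\|b\|_2,\qquad\text{where }\OPT_R(b):=\min_{\|x\|_2\leq R\|b\|_2}\|Px-b\|_2.
\end{align*}
\end{definition}

The number $\beta$ plays the role of the inverse temperature. If $\|P^{-1}\|\leq R$, the guarantee reads $\|Px'-b\|_2\leq\epsilon\|b\|_2$ for every $b$, so the definition covers both types of guarantee in~\cite{syz24}. The problem asks for the values that make an attention head produce given outputs. A regression of this form is the value-fitting step in the key-value cache compaction of~\cite{zfgk26}.

\subsection{Our Result}

The dimension $d$ is a constant, and $\wt O$ hides factors $\log^{O(d)}(n\beta R/\epsilon)$. Define the \emph{effective order}
\begin{align}\label{eq:w}
w:=\begin{cases}1&\text{if }d\leq2,\\ \min\{n,\beta\}^{1/2}&\text{if }d=3,\\ \min\{n,\beta^{(d-2)/2}\}&\text{if }d\geq4.\end{cases}
\end{align}

\begin{theorem}[Informal Version of Theorem~\ref{thm:upper}]
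Softmax attention regression can be solved deterministically in time $\wt O(n+w^\omega)$. Each further response $b$ takes time $\wt O(n+w^2)$.
\end{theorem}

\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]
For all $n$ and $\beta$, softmax attention regression with $\epsilon=1/2$ and $\|P^{-1}\|\leq R=\poly(n)$ is as hard as solving, to high accuracy,
\begin{itemize}
\item every polynomially conditioned dense system of order $\wt\Omega(w)$, if $d=3$;
\item every polynomially conditioned system with $\wt\Omega(w)$ nonzero entries, if $d\geq4$.
\end{itemize}
\end{theorem}

Thus the same quantity $w$ governs both bounds, in every fixed dimension and at every temperature. For $d=3$, any polynomial improvement of the term $w^\omega$ would solve dense systems faster than matrix multiplication. For $d\geq4$, it would beat nested dissection on grids, and an exponent below $2$ would beat the best known solvers for general sparse systems (Corollary~\ref{cor:lower}).

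For $d\geq4$, our algorithm is nearly linear up to $\beta=n^{2/(\omega(d-2))}$. If sparse systems need quadratic time, then nearly linear time is impossible once $\beta$ exceeds $n^{1/(d-2)}$ by a polynomial factor. The two thresholds meet as $\omega\to2$.

We compare our running time with the three approaches that were available.
\begin{itemize}
\item Forming $P$ and solving directly takes $O(n^\omega)$ time.
\item Iterative methods can use the fast products of~\cite{hc26}, but the known bounds on their iteration count are polynomial in the condition number or in $R/\epsilon$.
\item A global low-rank approximation can need rank $\wt\Omega(\min\{n,\beta^{(d-1)/2}\})$, because $P$ is nearly the identity when keys and query directions form a net of the sphere. For $d=2$ and $d=3$, this is no saving at all when $\beta$ is large.
\end{itemize}
To our knowledge, no subquadratic algorithm with polylogarithmic dependence on $\beta$, $R$ and $1/\epsilon$ was known even for $d=2$. Our results also indicate that inverting attention is harder than evaluating it. Evaluation takes $\wt O(n)$ time for $d=3$ and $\wt O(n^{4/3})$ time for $d=4$~\cite{hc26}.

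Our bounds are exponential in $d$. They do not replace those of~\cite{syz24} in the regime $d\geq n$ emphasized there.

\subsection{Related Work}

\paragraph{Attention Computation.}
Alman and Song~\cite{as23} evaluate attention with bounded entries by polynomial approximation. Gupta, Huang, Saha, Xu and Ye~\cite{ghsxy25} handle any temperature in fixed dimension by approximating $\exp$ only near the maximum of each row, an idea that we reuse. Huang and Chen~\cite{hc26} improve their time to $\wt O(n^{2-2/(\lfloor d/2\rfloor+1)})$. Like them, we sort queries by the facets of a cube, project keys radially to the convex hull, and perturb keys into general position. The global approximate rank of $P$ is studied in~\cite{szt26}. None of these works treats regression.

\paragraph{Structured Solvers.}
Eliminating along small separators is nested dissection~\cite{g73,lrt79}. Its analogue for dense kernel matrices is recursive skeletonization~\cite{mr05,hg12}, and Lemma~\ref{lem:eliminate} is a version of that method. There, low ranks come from Euclidean separation of points. In softmax attention, one key can dominate a wide cone of queries, and one query can see keys that are far apart. Our contribution is to find low-rank cuts in spite of this. Laplacian systems of kernel graphs, a different problem, are studied in~\cite{acss20}.

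\paragraph{Convex Approximation.}
The exponent $(d-1)/2$ is Dudley's bound for approximating a convex body~\cite{d74}. Our classes of keys are relatives of Macbeath regions (see~\cite{afm17}). We count them by adding a point to its slope, a device found in~\cite{d74,m62}.

\paragraph{Hardness of Linear Systems.}
Kyng and Zhang~\cite{kz17} showed that several structured families of systems are as hard as general ones; see~\cite{a26} for a recent geometric example. The best known time for polynomially conditioned systems of order $m$ with $O(m)$ nonzeros is $\wt O(m^2)$, now also in bit operations~\cite{k26}. Sanford, Hsu and Telgarsky~\cite{sht23} realize sparse attention patterns through faces of neighborly polytopes. We need a different construction to reach the right value of $\beta$.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:main} states the algorithm and the formal theorems, and Section~\ref{sec:conclusion} lists what remains open. The appendix contains the proofs.

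\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the spectral norm and $L:=\lceil\log(n\beta R/\epsilon)\rceil$. All constants, including $C$ and $c_0$, may depend on $d$. As in~\cite{syz24}, time counts operations on real numbers, here arithmetic, comparisons, $\exp$ and $\log$. We let $\omega>2$ be any number such that real $m\times m$ matrices can be multiplied, and hence inverted, in $O(m^\omega)$ time. One may take $\omega=2.372$~\cite{adw25}, or any $\omega>9/4$ by the preprint~\cite{oai26}.

\begin{fact}[Normalization]\label{fac:normal}
In $O(n+L)$ time, without changing $P$ and with a constant factor increase in $\beta$, we can arrange the following. We have $d\geq2$, $\beta$ is a power of two, and $\|q_i\|_\infty\leq\beta$. The keys belong to a set $\cK$ of at most $n+2d$ points, whose support function $h(q):=\max_{k\in\cK}\langle q,k\rangle$ satisfies
\begin{align*}
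c_0\|q\|_2\leq h(q)\leq\|q\|_2\ \text{ for all }q,\qquad h(q_i)=\max_j\langle q_i,k_j\rangle\ \text{ for all }i.
\end{align*}
\end{fact}
\begin{proof}
Start from any key, and repeatedly add the key farthest from the affine hull of those chosen. This gives a simplex, of some dimension $d'$, in which all keys have barycentric coordinates $O(1)$ (as in~\cite{bh01}). Map it affinely to a small regular simplex centered at the origin of $\R^{d'}$, and apply the dual map to the queries. Each row of logits shifts by a constant, so $P$ is unchanged. Pad with zero coordinates, and add $\pm e_j$ to $\cK$ for $j>d'$. The origin lies in the hull of the keys, so $c_0\|q_i\|_2\leq h(q_i)\leq2\beta$.
\end{proof}

For $k\in\R^d$, define the \emph{slack} $s_k(q):=h(q)-\langle q,k\rangle$, and let $f_k:=1+s_k$. The slack is affine in $k$, and it is convex and positively homogeneous in $q$. For a key it is nonnegative and $2$-Lipschitz. The matrix $P$ is obtained by normalizing the rows of $E$, where $E_{ij}:=e^{-s_{k_j}(q_i)}$.

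\begin{definition}[Coherence]
A set $X$ of keys is \emph{coherent} on a set of queries if $f_{k'}(q)\leq Cf_k(q)$ for all $k,k'\in X$ and all $q$ in that set.
\end{definition}

\begin{definition}[Hierarchy]\label{def:hierarchy}
A \emph{hierarchy} is a rooted tree of bounded degree and depth $O(L)$. Every query and every key is placed at a leaf, and no leaf holds both kinds. Let $\cQ_v$ and $\cK_v$ be the queries and keys in the subtree of $v$. Every node $v$ other than the root has two labelings. Each takes at most $w_v\geq1$ values and is computable in $\wt O(1)$ time per key.
\begin{itemize}
\item The inner labeling splits $\cK_v$ into classes that are coherent on the queries outside $\cQ_v$.
\item The outer labeling splits the other keys into classes that are coherent on $\cQ_v$.
\end{itemize}
We require $w_v=\wt O(1)$ at every query leaf.
\end{definition}

\section{Technique Overview}\label{sec:tech}

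\subsection{From Coherent Classes to a Preconditioner}

For a given query, a coherent class is either negligible as a whole, or lies in a short window on which $\exp$ is nearly a polynomial. In both cases $\wt O(1)$ of its keys can stand in for all of them. A hierarchy therefore gives every node $v$ two summaries of $\wt O(w_v)$ keys, one for the keys inside and one for the keys outside. Elimination along the tree then costs $\wt O(n+\sum_vw_v^\omega)$. The main task is to make the $w_v$ small.

\subsection{An Area Law in Every Dimension}

We divide the query directions into dyadic boxes. By convexity, the slack of a key on the far side of the boundary of a box is at least, up to constants, its least slack $\sigma$ on that boundary. So it is enough to know $f_k$ up to $O(\sigma)$ on the sublevel set $\{f_k\leq2\sigma\}$.

This set may be long and thin, and may barely touch the boundary. Still, it has a nearly central point on one of $O(L)$ hyperplanes parallel to a face of the box. Fixing that hyperplane removes one dimension from the count, which turns $\beta^{(d-1)/2}$ into $\beta^{(d-2)/2}$. For a small box, the count depends on the second differences of $h$, and these telescope over the boxes of one size.

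\subsection{Dimension Three}

To remove $\beta$ from the count, we cut the normal fan of the hull of the keys with planar separators. We then prove a maximum principle. If two points on one side of a cut, both on the boundary of the hull, have comparable slacks along the cut, then they have comparable slacks everywhere beyond it. A cut through $z$ facet normals thus gives $\wt O(z)$ classes.

\subsection{Embedding Linear Systems}

At low temperature, a row of $P$ is a linear equation on the keys of one face of the hull. We stack layers of keys, each a grid of dimension $d-2$ and side about $\sqrt\beta$, and let the faces between consecutive layers perform one step of a computation. If data moved one grid step per layer, we would need about $\sqrt\beta$ layers, and too many keys. We show that three layers suffice to apply the gradient of a convex function to all positions at once. For $d\geq4$, every permutation of the grid is a product of $O(\log^2\beta)$ such maps.

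\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]
\caption{Algorithm for softmax attention regression.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SoftmaxRegression}{$Q,K,\beta,b,R,\epsilon$}
\State Normalize the input and build a hierarchy \Comment{Theorem~\ref{thm:area} or~\ref{thm:planar}}
\State From the leaves up, summarize the keys inside each node \Comment{Lemma~\ref{lem:compress}}
\State From the root down, summarize the keys outside each node
\State Let $\wt P$ be the implicit matrix given by these summaries \Comment{Lemma~\ref{lem:nested}}
\State $\lambda\gets\epsilon/(3R)$
\State \Return $(\wt P^\top\wt P+\lambda^2I)^{-1}\wt P^\top b$ \Comment{Lemma~\ref{lem:eliminate}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result for Softmax Attention Regression]\label{thm:upper}
Fix $d$, and let $w$ be as in Eq.~\eqref{eq:w}. Given $Q,K,\beta,R,\epsilon$ as in Definition~\ref{def:problem}, a deterministic algorithm builds, in time $\wt O(n+w^\omega)$, a linear operator $Z$ such that
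\begin{align}\label{eq:guarantee}
\|PZb-b\|_2\leq\OPT_R(b)+\epsilon\|b\|_2\qquad\text{for all }b\in\R^n.
\end{align}
The operator can be applied in time $\wt O(n+w^2)$. If $\|P^{-1}\|\leq R$, then $\|PZ-I\|\leq\epsilon$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:solver} turns a hierarchy into such an operator. If $d=3$ and $\beta>n$, use the hierarchy of Theorem~\ref{thm:planar}. If $d\geq4$ and $w=n$, form $\wt P:=P$ explicitly and run the last two lines of Algorithm~\ref{alg:main} with dense matrices. In all other cases, use the hierarchy of Theorem~\ref{thm:area}.
\end{proof}

\begin{remark}
The algorithm also computes the row sums of $G:=\exp(QK^\top)$ to high relative accuracy, and it allows any row scaling with factors in $[0,1]$. So it applies to $G$ divided by its largest row sum, which is at most $\sqrt n\|G\|$. With $R$ at least $\sqrt n$ times the condition number of $G$, we get $\|Gx'-b\|_2\leq\epsilon\|b\|_2$ for every $b$. For $Q=K$, this solves the attention kernel regression of~\cite{syz24} in fixed dimension without the unit bound on the rows.
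\end{remark}

A \emph{grid system} on $[N]^{d-1}$ is a square linear system whose unknowns and equations are attached to the sites of that grid, $O(1)$ per site, such that each equation involves only unknowns within $\ell_\infty$ distance $1$.

\begin{theorem}[Main Result for Hardness]\label{thm:lower}
Let $A$ be invertible with entries in $[-1,1]$ and $\|A^{-1}\|\leq\kappa$, where $\kappa\geq2$. In each case below, one can construct $Q,K\in\R^{n\times d}$ whose attention matrix satisfies $\|P^{-1}\|\leq R=\kappa\cdot\poly(n)$.
\begin{enumerate}
\item[(a)] $d\geq4$ and $A$ has $m$ nonzeros. Then $n=O(m\log^3m)$ and $\beta=O(m^{2/(d-2)}\log^7(m\kappa))$.
\item[(b)] $d\geq3$ and $A$ is a grid system on $[N]^{d-1}$. Then $n=O(N^{d-1})$ and $\beta=O(N^2\log(N\kappa))$.
\item[(c)] $d=3$ and $A$ has order $m$. Then $n=O(m^2)$ and $\beta=O(m^2\log(m\kappa))$.
\end{enumerate}
For any $c$ and $\delta\in(0,1)$, a vector $z$ with $\|Az-c\|_2\leq\delta\|c\|_2$ can be found from $O(\log(n\kappa/\delta))$ regressions against $P$ with $\epsilon=1/2$. All other work takes $n\cdot\poly\log(n\kappa/\delta)$ time.
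\end{theorem}

Substituting these values of $n$ and $\beta$ into Eq.~\eqref{eq:w} gives the following.

\begin{corollary}\label{cor:lower}
Suppose softmax attention regression in dimension $d$ can be solved in time $\wt O(n+w^a)$, and let $\kappa$ and $1/\delta$ be polynomially bounded. If $d=3$, then dense systems of order $m$ can be solved in time $\wt O(m^2+m^a)$. If $d\geq4$, then systems with $m$ nonzeros can be solved in time $\wt O(m+m^a)$, and grid systems on $[N]^{d-1}$ in time $\wt O(N^{d-1}+N^{a(d-2)})$.
\end{corollary}

For comparison, nested dissection solves such grid systems in time $O(N^{\omega(d-2)})$.

\section{Conclusion}\label{sec:conclusion}

In fixed dimension, regression against softmax attention can be solved at the cost of a matrix product of order $w$, and it contains general linear systems of about that order. Three questions remain. First, for $d\geq4$ and $n\ll\beta^{(d-1)/2}$, the grid systems of Theorem~\ref{thm:lower}(b) no longer fit at full size. The sparse systems of part (a) still fit, but they support only the exponent $2$, against our $\omega$. Second, we count real operations and have not analyzed finite precision. Third, we treat one head without a causal mask.

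\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:solver} turns a hierarchy into a solver. Section~\ref{sec:area} builds a hierarchy in every dimension, and Section~\ref{sec:planar} builds one for $d=3$ at every temperature. Section~\ref{sec:hard} proves Theorem~\ref{thm:lower}. Throughout, $r:=d-2$.

\section{Fast Regression from a Hierarchy}\label{sec:solver}

\begin{theorem}\label{thm:solver}
Given a hierarchy, an operator $Z$ satisfying Eq.~\eqref{eq:guarantee} can be built in time $\wt O(n+\sum_vw_v^\omega)$ and applied in time $\wt O(n+\sum_vw_v^2)$.
\end{theorem}

\subsection{Compressing a Class}

We use barycentric spanners~\cite{ak08}. Given $m$ vectors in $\R^t$, one can deterministically select at most $t$ of them, in time $m\cdot\poly(t)$, so that every given vector is a combination of the selected ones with coefficients in $[-2,2]$.

\begin{lemma}\label{lem:compress}
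Let $X$ be a set of keys and $g\geq2$. In time $|X|\cdot O(g)^{O(d)}$ we can find $S\subseteq X$ with $|S|=O(g^d)$, and coefficients $\alpha_{kk'}\in[-2,2]$, such that for every $q$ on which $X$ is coherent and every $k\in X$,
\begin{align*}
\Big|e^{-s_k(q)}-\sum_{k'\in S}\alpha_{kk'}e^{-s_{k'}(q)}\Big|\leq(1+2|S|)e^{-g}.
\end{align*}
\end{lemma}
\begin{proof}
Let $p:=\lceil e^2C(g+1)\rceil$. Take a barycentric spanner of the vectors of all monomials of degree less than $p$ in the keys. Then $\pi(k)=\sum_{k'}\alpha_{kk'}\pi(k')$ for every polynomial $\pi$ of degree less than $p$. It suffices to find such a $\pi$ within $e^{-g}$ of $k\mapsto e^{-s_k(q)}$ on $X$.

If all slacks in $X$ exceed $g$, take $\pi=0$. Otherwise, coherence puts all slacks in $[0,C(g+1)]$. There the Taylor polynomial of $e^{-s}$ has error at most $(eC(g+1)/p)^p\leq e^{-g}$. Since $s_k(q)$ is affine in $k$, this gives $\pi$.
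\end{proof}

\subsection{The Nested Approximation}

To \emph{summarize} a set of keys under a labeling, apply Lemma~\ref{lem:compress} to each class, with $g$ a large constant times $L^2$. We define sets $S_v$ and $O_v$ of $\wt O(w_v)$ keys. Both are empty at the root.
\begin{itemize}
\item $S_v$ is the summary, under the inner labeling, of $\cK_v$ if $v$ is a leaf, and of the union of the $S_u$ over the children $u$ of $v$ otherwise.
\item For a child $u$ of $v$, $O_u$ is the summary, under the outer labeling of $u$, of $O_v$ together with the $S_{u'}$ of the siblings $u'$ of $u$. At a key leaf we take $O_u=\emptyset$.
\end{itemize}
For children $u\neq u'$ of $v$, the coefficients form matrices $T_u\in\R^{S_v\times S_u}$, $T'_u\in\R^{O_u\times O_v}$ and $T_{uu'}\in\R^{O_u\times S_{u'}}$.

Next define $U_v\in\R^{\cQ_v\times O_v}$ and $V_v\in\R^{S_v\times\cK_v}$. At a query leaf, $U_v:=E[\cQ_v,O_v]$. At a key leaf, $V_v$ is the coefficient matrix, which has $\wt O(1)$ nonzeros per column. At other nodes these matrices are kept implicit, as is the matrix $\wt E$:
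\begin{align}\label{eq:nested}
U_v[\cQ_u,:]:=U_uT'_u,\qquad V_v[:,\cK_u]:=T_uV_u,\qquad\wt E[\cQ_u,\cK_{u'}]:=U_uT_{uu'}V_{u'}.
\end{align}
A query and a key never share a leaf, so this defines every entry of $\wt E$ exactly once. Let $\wt P$ be $\wt E$ with its rows normalized to sum to $1$.

\begin{lemma}\label{lem:nested}
For any constant $C'$, we can choose $g=O(L^2)$ so that $\|\wt P-P\|\leq e^{-C'L}$. A representation of $\wt P$ in the form of Eq.~\eqref{eq:nested} can be computed in time $\wt O(n+\sum_vw_v^2)$.
\end{lemma}
\begin{proof}
{\bf Correctness.} The entry $\wt E_{ij}$ arises by following the tree path from $k_j$ to $q_i$, and rewriting a combination of keys in terms of a summary at each of its $O(L)$ steps. On the way up, $q_i\notin\cQ_v$ and we use the inner labeling. On the way down, $q_i\in\cQ_v$ and we use the outer labeling. So Lemma~\ref{lem:compress} applies at every step. Each step multiplies the $\ell_1$ norm of the combination by $O(g^d)$. Hence $|\wt E_{ij}-E_{ij}|\leq e^{O(L\log g)-g}$. Every row of $E$ has sum at least $1/e$, so normalizing and passing to the spectral norm lose only a factor $\poly(n)$.

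{\bf Running time.} At a key leaf we label $|\cK_v|$ keys. Every other summary is taken from the summaries of $O(1)$ nearby nodes. One upward and one downward pass compute $\wt E{\bf 1}_n$ within the stated time, and we absorb the normalization into $U_v$ at the query leaves. The factor $e^{-h(q_i)}$ cancels in this step, so it need not be computed.
\end{proof}

\subsection{Elimination}

\begin{lemma}\label{lem:eliminate}
Let $\lambda>0$. After $\wt O(n+\sum_vw_v^\omega)$ preprocessing, $(\wt P^\top\wt P+\lambda^2I)^{-1}\wt P^\top b$ can be computed in time $\wt O(n+\sum_vw_v^2)$.
\end{lemma}
\begin{proof}
The vector is the second block of the solution of
\begin{align*}
Mz=y,\qquad M:=\begin{bmatrix}\lambda I&\wt P\\-\wt P^\top&\lambda I\end{bmatrix},\qquad y:=\begin{bmatrix}b\\0\end{bmatrix}.
\end{align*}
Let $M_v,z_v,y_v$ be the restrictions to $\cQ_v\cup\cK_v$. Each $M_v$ has symmetric part $\lambda I$ and is therefore invertible. At a leaf, $M_v=\lambda I$.

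Put $W_v:=\diag(U_v,V_v^\top)$. At an internal node $v$, let $\wh M$ and $\wh W$ be block diagonal, with blocks $M_u$ and $W_u$ over the children $u$. By Eq.~\eqref{eq:nested},
\begin{align*}
W_v=\wh WJ,\qquad M_v=\wh M+\wh WF\wh W^\top,
\end{align*}
where $J$ and $F$ are assembled from the matrices $T$ and have dimensions $\wt O(w_v+\sum_uw_u)$. Let $Y:=\wh W^\top\wh M^{-1}\wh W$. Then $\det(I+YF)=\det M_v/\det\wh M\neq0$. From $\wh W^\top\wh M^{-1}M_v=(I+YF)\wh W^\top$ we get
\begin{align}\label{eq:push}
\wh W^\top M_v^{-1}=(I+YF)^{-1}\wh W^\top\wh M^{-1}.
\end{align}

{\bf Preprocessing.} Let $X_v:=W_v^\top M_v^{-1}W_v$. Then $Y=\diag(X_u)$, and Eq.~\eqref{eq:push} gives $X_v=J^\top(I+YF)^{-1}YJ$. We compute these matrices from the leaves up. At a leaf, $X_v=W_v^\top W_v/\lambda$, and $W_v$ has $\wt O(1)$ nonzeros per row.

{\bf Upward pass.} Let $a_v:=W_v^\top M_v^{-1}y_v$, and let $\wh a$ stack the $a_u$. By Eq.~\eqref{eq:push}, $a_v=J^\top(I+YF)^{-1}\wh a$.

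{\bf Downward pass.} We maintain $e_v$ with $M_vz_v=y_v-W_ve_v$, starting from the empty vector at the root. By Eq.~\eqref{eq:push}, $\wh W^\top z_v=(I+YF)^{-1}(\wh a-YJe_v)$. Since $\wh Mz_v=y_v-\wh W(Je_v+F\wh W^\top z_v)$, the blocks of $Je_v+F\wh W^\top z_v$ serve as the $e_u$. At a leaf, $z_v=(y_v-W_ve_v)/\lambda$.

The degree is bounded, so summing over the nodes gives both time bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Let $\lambda:=\epsilon/(3R)$, and arrange $\|\wt P-P\|\leq\tau:=\epsilon^2/(9R)$. The output $x'$ minimizes $\|\wt Px-b\|_2^2+\lambda^2\|x\|_2^2$, so $\|x'\|_2\leq\|b\|_2/\lambda$. Let $x^*$ attain $\OPT_R(b)$. Then
\begin{align*}
\|Px'-b\|_2
\leq&~\|\wt Px'-b\|_2+(\tau/\lambda)\|b\|_2\\
\leq&~\|\wt Px^*-b\|_2+\lambda\|x^*\|_2+(\tau/\lambda)\|b\|_2\\
\leq&~\OPT_R(b)+(\tau R+\lambda R+\tau/\lambda)\|b\|_2,
\end{align*}
where the second step uses the minimality of $x'$. Each term in the last bracket is at most $\epsilon/3$. The running times come from Lemmas~\ref{lem:nested} and~\ref{lem:eliminate}.
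\end{proof}

\section{The Area Law}\label{sec:area}

\begin{theorem}[Area Law]\label{thm:area}
For every fixed $d\geq2$, we can build in time $\wt O(n+\beta^r)$ a hierarchy with
\begin{align*}
\max_vw_v=\wt O(\beta^{r/2}),\qquad\sum_vw_v^2=\wt O(n+\beta^r),\qquad\sum_vw_v^\omega=\wt O(n+\beta^{\omega r/2}).
\end{align*}
\end{theorem}

Let $\Sigma$ be the boundary of $[-\beta,\beta]^d$. Every query equals $\theta q$ for some $q\in\Sigma$ and $\theta\in[0,1]$, and $f_k(\theta q)=1-\theta+\theta f_k(q)$. Coherence on $q$ therefore implies coherence on $\theta q$, and we treat the queries as points of $\Sigma$.

A \emph{box} is a facet of $\Sigma$ or one of its closed dyadic subcubes of side at least $1$. For a box $B$, we write $\partial B$ and $B^\circ$ for its boundary and interior within its hyperplane. Let
\begin{align*}
\sigma_k(B):=\min_{q\in\partial B}f_k(q).
\end{align*}

\subsection{Minimizing the Slack}

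We use Theorem~1.6 of~\cite{afm17}. For $n$ points in $\R^d$ and any constant $\alpha>0$, after $O(n\log(1/\varepsilon)+\varepsilon^{-(d-1)/2-\alpha})$ preprocessing, their width in any direction can be computed to relative error $\varepsilon$ in time $O(\log^2(1/\varepsilon))$.

\begin{lemma}\label{lem:oracle}
Let $H$ be the hyperplane of a facet of $\Sigma$. After $\wt O(n+\beta^r)$ preprocessing, we can minimize $f_k$ over any axis-parallel rectangle in $H$ within distance $O(\beta)$ of the origin, to any fixed additive error, in time $\wt O(1)$. The rectangle may be degenerate, so we can also evaluate $h$ to such an error.
\end{lemma}
\begin{proof}
We first evaluate $h$ to error $\eta=L^{-O(d)}$ at points $q\in H$ with $\|q\|_2\leq C\beta$. For $d\leq3$, compute the hull of $\cK$ and use point location in its normal fan~\cite{k83}. For $d\geq4$, add the point $-Ce$ to $\cK$, where $e$ is the outer unit normal of $H$. This point minimizes $\langle q,\cdot\rangle$, so $h(q)+C\beta$ is $\|q\|_2$ times the width in direction $q$. Apply~\cite{afm17} with $\varepsilon=\Theta(\eta/\beta)$ and $\alpha=1/4$, and note that $(d-1)/2+1/4\leq r$.

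In ternary search on a convex function evaluated with error $\eta$, discarding a third raises the minimum by at most $2\eta$. So $O(L)$ steps minimize a $2$-Lipschitz convex function of one variable to error $O(L\eta)$. Partial minima of $f_k$ are again convex and $2$-Lipschitz, and we nest the search over the coordinates.
\end{proof}

\subsection{The Tree}

For each key $k$, find $p_k\in\Sigma$ with $\mu_k:=f_k(p_k)\leq2\min_\Sigma f_k$. Descend through nested boxes containing $p_k$, starting from a facet. Stop at the first box $B$ for which the estimate of $\sigma_k(B)$ is at most three times the estimate of $\mu_k$, and call it the \emph{home} of $k$. Since $\mu_k\geq1$, estimates of small constant error give
\begin{align}\label{eq:home}
\sigma_k(B)\leq4\mu_k\ \text{ at the home},\qquad\sigma_k(B')\geq2\mu_k\ \text{ at every box $B'$ above it}.
\end{align}
The descent stops, because a box of side $1$ containing $p_k$ has $\sigma_k(B)\leq\mu_k+1\leq2\mu_k$.

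The tree consists of a root, the boxes, a key leaf under each box, and a query leaf under each box of side $1$. A key goes to the leaf under its home, and a query goes to a leaf under a box that contains it. We create only the $O(nL)$ nodes whose subtrees are nonempty.

\begin{lemma}\label{lem:cross}
We have $\sigma_k(B)=O(f_k(q))$ in each of the following cases.
\begin{enumerate}
\item[(I)] The home of $k$ is $B$ or below $B$, and $q\in\Sigma\setminus B^\circ$.
\item[(II)] The home of $k$ is not strictly below $B$, and $q\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\in B$, $u'\in\Sigma\setminus B^\circ$ and $S:=\max\{s_k(u),s_k(u')\}$. The segment $[u,u']$ meets the boundary of the cone over $B$ at a point $(1-\theta)u+\theta u'=tz$, with $z\in\partial B$ and $t\geq0$. By convexity, $ts_k(z)\leq S$. Also,
\begin{align*}
S\geq(1-\theta)h(u)+\theta h(u')-\langle tz,k\rangle\geq(c_0-t\sqrt d)\beta.
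\end{align*}
If $t\geq c_0/(2\sqrt d)$, the first bound gives $s_k(z)=O(S)$. Otherwise the second does, because $s_k(z)\leq2\sqrt d\beta$. Hence $\sigma_k(B)=O(f_k(u)+f_k(u'))$.

In case (I), take $u=p_k$ and $u'=q$. In case (II), take $u=q$, and let $u'$ minimize $f_k$ on the boundary of the home. That boundary avoids $B^\circ$, and $f_k(u')\leq4\mu_k$ by Eq.~\eqref{eq:home}. In both cases we finish with $\mu_k\leq2f_k(q)$.
\end{proof}

\subsection{The Labels}

Fix a box $B$ with side $\rho$, center $o$ and hyperplane $H$. Let $B^+\subseteq H$ be the concentric cube of side $65\rho$. Summing over the coordinate directions of $H$, define
\begin{align*}
\Delta_B:=\sum_i\big(h(o+2d\rho e_i)+h(o-2d\rho e_i)-2h(o)\big)\geq0,
\end{align*}
and compute once a number $\wh\Delta\in[\Delta_B,\Delta_B+1]$. We label a key $k$ in three steps.

{\bf Step 1: the level.} Find $p\in\partial B$ and a power of two $\sigma$ with $f_k(p)\leq\sigma\leq4\sigma_k(B)$. Choose a facet $\Phi$ of $B$ containing $p$, and number the coordinates of $H$ as $1,\ldots,d-1$ with the first one normal to $\Phi$. Let
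\begin{align*}
\Omega_k:=\{q\in B^+:f_k(q)\leq2\sigma\}.
\end{align*}

{\bf Step 2: the anchor.} We choose a point $c_k\in\Omega_k$ one coordinate at a time. Let $g_i(t)$ be the minimum of $f_k$ over the points of $B^+$ that have the $i-1$ coordinates already chosen and have $i$-th coordinate $t$. We choose the $i$-th coordinate in the middle half of the interval $I_i:=\{t:g_i(t)\leq2\sigma\}$.

On the middle half of an interval, a nonnegative concave function is at least a quarter of its maximum. Apply this $d-1$ times to the maximum of an affine function $\psi$ over the slices of $\Omega_k$. We get
\begin{align}\label{eq:central}
\psi\geq0\text{ on }\Omega_k\quad\Longrightarrow\quad\psi\leq4^{d-1}\psi(c_k)\text{ on }\Omega_k.
\end{align}
Applied to $2\sigma-g_i$, the same fact gives $\min g_i\leq2\sigma-4^{1-i}\sigma$ by induction. So $|I_i|=\Omega(1)$, and by convexity, changing the level $2\sigma$ by a small $\eta$ moves the endpoints of $I_i$ by $O(\eta|I_i|)$. Bisection with Lemma~\ref{lem:oracle} therefore finds them to within $|I_i|/100$ in time $\wt O(1)$.

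For $i\geq2$ we take the approximate midpoint. For $i=1$ we round it to $p_1+2^j\mathbb Z$, where $2^j\in[|I_1|/32,|I_1|/8]$. The result is still in the middle half. Here $p_1\in I_1$ is determined by $\Phi$, and $1\leq|I_1|\leq65\rho$. So the first coordinate of $c_k$ takes only $O(L)$ values.

{\bf Step 3: the cell.} Let $a:=\sqrt{\sigma+\wh\Delta}/\rho$. Take coordinates $2,\ldots,d-1$ of $ac_k+k/a$, and locate this point of $\R^r$ in a grid of mesh $\sqrt\sigma$.

The label of $k$ consists of $\sigma$, $\Phi$, the first coordinate of $c_k$, and this grid cell.

\begin{lemma}\label{lem:count}
There are $O(L^2(1+\Delta_B)^{r/2})$ labels at $B$.
\end{lemma}
\begin{proof}
Let $k^*\in\cK$ satisfy $s_{k^*}(o)=0$. The values of $s_{k^*}$ at the points $o\pm2d\rho e_i$ are nonnegative and sum to $\Delta_B$. By convexity, $s_{k^*}\leq\Delta_B$ on their hull, which contains the points $p\pm\rho e_i$. Hence the affine function $f_k-s_{k^*}=1+\langle\cdot,k^*-k\rangle$ is at most $\sigma$ at $p$ and at least $-\Delta_B$ at $p\pm\rho e_i$. This gives $|\langle e_i,k-k^*\rangle|\leq(\sigma+\Delta_B)/\rho$.

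So for fixed $\sigma$ and $\Phi$, the point in Step 3 ranges over a cube of side $O(\sqrt{\sigma+\wh\Delta})$, which meets $O((1+\Delta_B)^{r/2})$ cells. The other parts of the label take $O(L^2)$ values.
\end{proof}

\begin{lemma}\label{lem:same}
Let $k$ and $k'$ have the same label at $B$. If $k$ and $q$ satisfy (I) or (II) of Lemma~\ref{lem:cross}, then $f_{k'}(q)=O(f_k(q))$.
\end{lemma}
\begin{proof}
Consider the linear function $\ell:=f_{k'}-f_k=\langle\cdot,k-k'\rangle$.

{\bf Bounding $\ell$ on $\Omega_k$.} The vector $c_k-c_{k'}$ is supported on the $r$ coordinates of Step 3. Let $u$ and $v$ be the restrictions of $c_k-c_{k'}$ and $k-k'$ to them. Then
\begin{align*}
\ell(c_k)-\ell(c_{k'})=\langle u,v\rangle\leq\tfrac14\|au+v/a\|_2^2\leq r\sigma/4,
\end{align*}
where the last step holds because the two keys share a cell. Since $\ell(c_{k'})\leq f_{k'}(c_{k'})\leq2\sigma$, we get $\ell(c_k)\leq(2+r/4)\sigma$. On $\Omega_k$ we have $\ell\geq-f_k\geq-2\sigma$. So Eq.~\eqref{eq:central} with $\psi=\ell+2\sigma$ gives $|\ell|=O(\sigma)$ on $\Omega_k$.

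{\bf Extending the bound to $q$.} Let $p$ be the point of Step 1 for $k$. Put
\begin{align*}
\theta:=\frac{\sigma}{4(\sigma+f_k(q))}\leq\frac14,\qquad q':=\frac{p+\theta q}{\gamma},
\end{align*}
where $\gamma\in[3/4,5/4]$ is chosen so that $q'\in H$. By convexity and homogeneity, $s_k(q')\leq\frac43(\sigma-1+\sigma/4)$, so $f_k(q')\leq2\sigma$. We claim that $q'\in B^+$.

In case (II), $q'$ is a convex combination of $p$ and $q$, so it lies in $B$. In case (I) with $B$ a facet of $\Sigma$, the claim follows from $\|q'\|_\infty\leq5\beta/3$. In the remaining case, let $B'$ be the parent of $B$, and let $\sigma':=\sigma_k(B')\geq2\mu_k$. Every segment from $p_k$ to $\partial B'$ meets $\partial B$, so $\sigma_k(B)\leq\sigma'$ by convexity. If $q'\notin B^+$, then $\|q'-p_k\|_\infty>32\rho$, and the segment from $p_k$ to $q'$ meets $\partial B'$ at a parameter $t<1/16$. Thus $\sigma'\leq\mu_k+tf_k(q')$, which gives $f_k(q')>8\sigma'\geq2\sigma$. This contradiction proves the claim.

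So $p$ and $q'$ both lie in $\Omega_k$, and
\begin{align*}
|\ell(q)|=|\gamma\ell(q')-\ell(p)|/\theta=O(\sigma/\theta)=O(\sigma+f_k(q))=O(f_k(q)),
\end{align*}
where the last step is Lemma~\ref{lem:cross}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:area}}

{\bf Correctness.} We use the labels of $B$ at the node $B$ and at the leaves directly under it, and apply Lemma~\ref{lem:same}. At $B$, the inner labeling falls under (I) and the outer labeling under (II). Keys whose home is $B$ fall under (I) or (II) for every query, as the key leaf requires. If $B$ has side $1$, every key falls under (II), as the query leaf requires.

{\bf Size.} Since $h$ is $1$-Lipschitz, $\Delta_B=O(\rho)$. By Lemma~\ref{lem:count}, this bounds $\max_vw_v$ and gives $w_v=\wt O(1)$ at query leaves. It also settles the case $r=0$.

Let $r\geq1$, and fix $\rho$. Along a line of boxes parallel to $e_i$, the $i$-th terms of the $\Delta_B$ split into at most $2d$ telescoping sums, each of which is $O(\rho)$. There are $O((\beta/\rho)^r)$ lines. Hence, over the boxes of side $\rho$,
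\begin{align*}
\sum_B\Delta_B^r\leq O(\rho^{r-1})\sum_B\Delta_B=O(\rho^{r-1})\cdot O(\rho)\cdot O((\beta/\rho)^r)=O(\beta^r).
\end{align*}
It follows that $\sum_B\Delta_B^{\omega r/2}=O(\beta^{\omega r/2})$. There are $O(L)$ values of $\rho$ and $O(nL)$ nodes, which gives both sums.

{\bf Running time.} After the preprocessing of Lemma~\ref{lem:oracle}, each query, key and node takes $\wt O(1)$ time. \qed

\section{Dimension Three at Every Temperature}\label{sec:planar}

\begin{theorem}\label{thm:planar}
For $d=3$, we can build in time $\wt O(n)$ a hierarchy with $\sum_vw_v^2=\wt O(n)$, and hence $\sum_vw_v^\omega=\wt O(n^{\omega/2})$. The keys are first perturbed in a way that changes $P$ by at most $e^{-C'L}$, for any desired constant $C'$.
\end{theorem}

This change is absorbed by $\tau$ in the proof of Theorem~\ref{thm:solver}.

\subsection{The Tree}

Round $\cK$ to $O(L)$ bits, and add $\xi\cdot(j,j^2,j^3)$ to its $j$-th point, as in~\cite{ec95}. The orientation determinant of any four points is a nonzero polynomial in $\xi$ with $O(L)$-bit coefficients. So for a small enough $\xi=2^{-O(L)}$, no four points are coplanar. The logits change by as small a power of $e^{-L}$ as we wish, and every row of $E$ still has sum at least $1/e$.

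The hull $\Pi$ of $\cK$ now has triangular facets and contains the origin in its interior. The vertices $a$ of the polar polytope $\{q:h(q)\leq1\}$ correspond to the facets $\{y\in\Pi:\langle a,y\rangle=1\}$. Triangulate the boundary of the polar without new vertices, and call the result $\Gamma$. It has $O(n)$ triangles, and $h$ is linear on the cone over each of them.

Assign each query to a triangle whose cone contains it. Write each key as $k=\theta_k\bar k$, where $\theta_k\in[0,1]$ and $\bar k$ lies on a facet of $\Pi$. (If $k=0$, let $\bar k$ be any vertex.) Let $a(k)$ be the vertex of $\Gamma$ for this facet, and assign $k$ to a triangle at $a(k)$. These steps, and the location steps below, are planar point locations~\cite{k83}.

For a set $\Gamma_v$ of triangles, let $Z_v$ be the set of vertices that belong both to a triangle in $\Gamma_v$ and to a triangle outside it.

\begin{lemma}\label{lem:separator}
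In time $\wt O(n)$, we can partition $\Gamma$ recursively into single triangles, by a tree of bounded degree and depth $O(\log n)$, so that $\sum_v|Z_v|^2=O(n\log n)$.
\end{lemma}
\begin{proof}
Let $\Gamma_v$ have $t$ triangles. If $t<32$, split it into single triangles. Otherwise, take its planar vertex-triangle incidence graph. Give weight $1/t$ to each triangle and $1/|Z_v|$ to each vertex of $Z_v$. With $O(1)$ applications of the planar separator theorem~\cite{lt79}, we find in linear time $O(\sqrt t)$ nodes whose removal leaves components of weight at most $1/32$. Replace each removed triangle by its three corners, and group the components into $O(1)$ children of weight at most $1/16$.

Each child $u$ has at most $t/16$ triangles. A vertex of $Z_u$ that was not removed lies in $Z_v$ and belongs to no other child. So $|Z_u|\leq z_u+O(\sqrt t)$, where $z_u\leq|Z_v|/16$ and $\sum_uz_u\leq|Z_v|$. In both cases,
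\begin{align*}
\sum_u|Z_u|^2\leq|Z_v|^2/8+O(t).
\end{align*}
By induction, the sum over each level of the tree is $O(n)$.
\end{proof}

Under each single triangle we add a query leaf and a key leaf.

\subsection{The Labels and a Maximum Principle}

The \emph{type} of a convex combination $y=\sum_i\alpha_iy_i$ is the tuple of the $\lfloor\log_2\alpha_i\rfloor$, with $-\infty$ allowed. All coefficients below are rationals with $O(L)$ bits, so a simplex has $\wt O(1)$ types. Since the slack is affine in $y$, two combinations $y,y'$ of the same type satisfy
\begin{align}\label{eq:type}
s_{y'}(q)\leq2s_y(q)\qquad\text{whenever }s_{y_i}(q)\geq0\text{ for all }i.
\end{align}

For a node $v$ of Lemma~\ref{lem:separator}, let
\begin{align*}
\Pi_v:=\{y\in[-2,2]^3:\langle a,y\rangle\leq1\text{ for all }a\in Z_v\}\supseteq\Pi.
\end{align*}
In time $\wt O(1+|Z_v|)$, divide $\Pi_v$ into $O(1+|Z_v|)$ tetrahedra with apex at the origin. There are two kinds of labels.
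\begin{itemize}
\item If $a(k)\in Z_v$, the label of $k$ is $a(k)$ together with the type of $k$ in the tetrahedron spanned by the origin and the facet of $a(k)$.
\item Otherwise, the label is a tetrahedron of $\Pi_v$ containing $\bar k$, the type of $\bar k$ in it, and the type of $(\theta_k,1-\theta_k)$.
\end{itemize}

\begin{lemma}[Maximum Principle]\label{lem:max}
Let $\mathcal A$ and $\mathcal A'$ be the closed cones over $\Gamma_v$ and over the remaining triangles, in either order. Let $k,k'$ have the same label of the second kind, with $a(k)\in\mathcal A$. Then $s_{k'}\leq4s_k$ on $\mathcal A'$.
\end{lemma}
\begin{proof}
Consider the convex function
\begin{align*}
F:=2s_{\bar k}-s_{\bar k'}=h-\langle\cdot,2\bar k-\bar k'\rangle.
\end{align*}
Every point of $\Pi_v$ has nonnegative slack at every $a\in Z_v$, so $F\geq0$ on $Z_v$ by Eq.~\eqref{eq:type}. The set $\mathcal A\cap\mathcal A'$ is a union of cones over vertices in $Z_v$ and over edges of $\Gamma$ between them. Since $F$ is linear on each such cone, $F\geq0$ on $\mathcal A\cap\mathcal A'$.

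On the other hand, $s_{\bar k}(a(k))=0$ gives $F(a(k))\leq0$, and $a(k)\notin Z_v$ gives $a(k)\notin\mathcal A'$. Suppose $F(q)<0$ for some $q\in\mathcal A'$. By convexity, $F<0$ on the half-open segment $(a(k),q]$. This segment meets $\mathcal A\cap\mathcal A'$, which is a contradiction.

Hence $s_{\bar k'}\leq2s_{\bar k}$ on $\mathcal A'$. The lemma follows from $s_k=(1-\theta_k)h+\theta_ks_{\bar k}$ and the last part of the label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We use these labels as both the inner and the outer labeling of $v$. Classes of the first kind are coherent on all queries by Eq.~\eqref{eq:type}. Classes of the second kind are coherent on the opposite side of the cut by Lemma~\ref{lem:max}. Thus $w_v=\wt O(1+|Z_v|)$.

At a key leaf, $a(k)$ takes at most three values, and we use labels of the first kind. At a query leaf, we label $k$ by $\lfloor\log_2s_k(a)\rfloor$ for the three corners $a$ of the triangle. These classes are coherent on its cone, where $s_k$ is linear. Both leaves have $\wt O(1)$ labels, and Lemma~\ref{lem:separator} gives the bound.
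\end{proof}

\section{Hardness}\label{sec:hard}

We first rewrite $Az=c$ as a system with very simple nonnegative rows, and then realize these rows by queries. After scaling, the entries of $A$ lie in $[-1/2,1/2]$.

\subsection{Programs}

A \emph{program} acts on cells indexed by $\{0,\ldots,M-1\}^r$. Its variables come in \emph{layers}, with one variable per cell in each layer. Each variable $y$ of the first layer has the equation $y=0$. A \emph{round} adds two layers. Write $y_0$ for the current variable of a cell and $y_1,y_2$ for its new variables. In a round, every cell takes part in one of the following instructions.
\begin{itemize}
\item \emph{Idle:} $y_1+y_0=0$ and $y_2+y_1=0$.
\item \emph{Clear:} $y_1+y_0=0$ and $y_2=0$.
\item \emph{Load $z_j$:} $y_1+y_0=0$, and $y_2$ has no equation and stands for $z_j$.
\item \emph{Check $i$:} idle, with the extra equation $y_2=c_i$.
\item \emph{Shear} by $\alpha\in[-1/2,1/2]$, on two adjacent cells $y$ and $u$:
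\begin{align*}
u_1+(1-\alpha)u_0=0,\quad y_1+u_1+y_0+u_0=0,\quad y_2+y_1=0,\quad(1-\alpha)u_2+u_1=0.
\end{align*}
These equations give $u_2=u_0$ and $y_2=y_0+\alpha u_0$.
\end{itemize}
If $r\geq2$ and $M$ is a power of two, we also allow an arbitrary \emph{permutation} of the cells between rounds. It adds an even number $O(\log^2M)$ of layers, and carries each value through them by equations $y_{\rm new}+y_{\rm old}=0$.

Suppose that each $z_j$ is loaded once, and that each $i$ is checked once, at a cell holding $(Az)_i$. Then the equations form a square matrix $A_0$. Its order $n$ is $M^r$ times the number of layers.

\begin{lemma}\label{lem:program}
There is such a program with $\|A_0^{-1}\|\leq\kappa\cdot\poly(n)$ and the following size. In case (a) of Theorem~\ref{thm:lower}, it has $M^r=O(m)$ cells and $O(\log^3m)$ layers. In case (b), it has $M=O(N)$, $O(N)$ layers and no permutations.
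\end{lemma}
\begin{proof}
Two shears by $\pm1/2$ give a shear by $\pm1$. Three of those give the signed swap $(y,u)\mapsto(u,-y)$.

{\bf Case (a).} Load all unknowns. By repeated doubling into zero cells, make one copy of $z_j$ for each nonzero $A_{ij}$. Shear $A_{ij}z_j$ into a zero cell, add up each row along a binary tree, and check. This takes $O(\log m)$ rounds. Before each round, a permutation makes the required pairs of cells adjacent.

{\bf Case (b).} Call the last grid coordinate the height. Give each of the $N^r$ columns of sites a cubical block of $O(1)$ cells, with room for an accumulator and for the unknowns of three consecutive heights. Sweep upward, and load the unknowns of height $t+1$ before treating the equations of height $t$.

To treat an equation, clear the accumulator of its block. For each term, move the accumulator by signed swaps along a shortest path until it is adjacent to the required unknown, shear with the appropriate sign, and undo the swaps. Then check. This uses only neighboring blocks, so blocks whose indices agree modulo $3$ can work at the same time. Each height takes $O(1)$ rounds.

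{\bf Conditioning.} Give the equations an arbitrary right-hand side $g$. Forward substitution writes each variable as a linear function of $z$ and $g$. We claim that its coefficients are at most $\poly(n)$. In case (a), each of the $O(\log m)$ rounds has norm at most $2$, and permutations have norm $1$. In case (b), a disturbance during one swap or shear changes two cells by $O(1)$ times its size. After that it is only moved, erased, or added from the cell of an unknown into accumulators, and accumulators feed no other cell. This proves the claim.

The checks therefore read $Az=Gg$ with $\|G\|\leq\poly(n)$. They determine $z$, and then all other variables, with norm at most $\kappa\cdot\poly(n)\|g\|_2$.
\end{proof}

\subsection{Permutations from Convex Functions}

A \emph{placement} gives each cell $p$ a position $x_p\in\R^r$, with $\|x_p\|_2=O(M)$ and pairwise distances at least $1$. In the \emph{standard} placement, $x_p=p$. We call $x\to x'$ a \emph{move} if there are potentials $\phi_p$ with $|\phi_p|=O(M^2)$ and
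\begin{align}\label{eq:move}
\phi_{p'}-\langle x'_p,x_{p'}\rangle\geq\phi_p-\langle x'_p,x_p\rangle+\tfrac12\qquad\text{for all }p'\neq p.
\end{align}

\begin{lemma}\label{lem:permute}
Let $r\geq2$, and let $M$ be a power of two. Every permutation of the standard placement can be reached by $O(\log^2M)$ moves.
\end{lemma}
\begin{proof}
{\bf Stretching.} Suppose $x$ and $x'$ are integral, and $x'$ arises by applying a strictly increasing function $g$ to every coordinate. For consecutive values $a<a'$ in the domain of $g$, set $G(a')-G(a):=(a'-a)(g(a)+g(a'))/2$, with $G=0$ at the least value. Then $t\mapsto G(t)-g(a)t$ is minimized at $t=a$, with a gap of at least $1/2$. So the potentials $\phi_p:=\sum_iG(x_{p,i})$ show that $x\to x'$ is a move.

{\bf Translating blocks.} Let $1\leq\rho=O(M)$. Suppose the cells are grouped into blocks, and $x_p=o_B+u_p$ for $p\in B$, where $\|u_p\|_2\leq\rho$ and the points $o_B$ are at least $10\rho$ apart. Let $x'_p=x_p+\delta_B$ with $\|\delta_B\|_2\leq\rho$. Take $\phi_p:=\frac12\|x_p\|_2^2+\langle\delta_B,u_p\rangle$. For $p\in B$ and $p'\in B'$,
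\begin{align*}
\phi_{p'}-\langle x'_p,x_{p'}\rangle+\tfrac12\|x'_p\|_2^2=\tfrac12\|x_{p'}-x'_p\|_2^2+\langle\delta_{B'},u_{p'}\rangle.
\end{align*}
At $p'=p$, the right side is at most $\frac32\rho^2$. For another $p'\in B$, it exceeds its value at $p$ by $\frac12\|u_{p'}-u_p\|_2^2\geq\frac12$. For $B'\neq B$, it is at least $\frac12(7\rho)^2-\rho^2$. So $x\to x'$ is a move.

{\bf Swapping blocks.} Divide the grid into aligned cubes of side $2^j$, and choose disjoint pairs of cubes that are adjacent along one fixed axis. We exchange all pairs in $O(1)$ moves. Let $\rho:=r2^j$. Stretch so that the cubes keep their shape and their lowest corners form a lattice of spacing $30\rho$. Along a second axis, raise the first cube of every pair by $10\rho$ and lower the second by $10\rho$. Slide them past each other, undo the raising and lowering, and undo the stretching. The corners stay at least $10\rho$ apart throughout, so this takes $50$ translations of length $\rho$ and two stretching moves. This is the only step that needs $r\geq2$.

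{\bf General permutations.} Write positions as strings of $r\log_2M$ bits. By Bene\v{s}'s theorem~\cite{b64}, every permutation is a product of $O(\log M)$ stages, each of which exchanges some pairs of strings that differ only in one fixed bit. If that bit is the lowest bit of a coordinate, the stage is a block swap with $j=0$. Transposing bits $j$ and $j+1$ of a coordinate is also a block swap. It exchanges the adjacent cubes of side $2^j$ on which those bits read $01$ and $10$. Conjugating by at most $\log_2M$ such transpositions turns any stage into a stage on a lowest bit.
\end{proof}

\subsection{Realizing a Program by Attention}

\begin{lemma}\label{lem:realize}
Consider a program with $T$ layers, and let $P_0$ be $A_0$ with its rows normalized to sum to $1$. For every $\tau\geq4$, there are $Q,K\in\R^{n\times d}$ such that each row of $P-P_0$ has $\ell_1$ norm $O(ne^{-\tau/2})$. We may take $\beta=O(\tau M^2T^2)$. If there are no permutations, we may take $\beta=O(\tau(M^2+T^2))$.
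\end{lemma}
\begin{proof}
{\bf Keys and queries.} Each variable of layer $t$ gets a position $x\in\R^r$ and two potentials $\phi^-,\phi^+$. Its \emph{cost} at $(o,\gamma)\in\R^r\times\R$ is
\begin{align*}
(t-\gamma)\phi^-+(\gamma-t+1)\phi^+-\langle o,x\rangle+\Lambda(\gamma-t+\tfrac12)^2.
\end{align*}
After removing the term $\Lambda\gamma^2$, which is common to all variables, the cost equals $\langle(o,\gamma,1),k\rangle$ for some $k\in\R^{r+2}=\R^d$. This $k$ is the key of the variable. The query $-\tau(o,\gamma,1)$ then has softmax weights proportional to $e^{-\tau\cdot{\rm cost}}$.

A layer is \emph{plain} on a placement $x$ if cell $p$ has position $x_p$ and $\phi^-=\phi^+=\frac12\|x_p\|_2^2$. Within a plain layer, the cost is $\frac12\|x_p-o\|_2^2$ plus a term independent of $p$. The first layer and all layers of rounds are plain on the standard placement.

For a permutation, apply Lemma~\ref{lem:permute}, and add an identity move if needed to make the number of moves even. For a move $x\to x'$ with potentials $\phi_p$, we follow the plain layer $t$ on $x$ by three layers:
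\begin{itemize}
\item layer $t+1$ has positions $x_p$, with $\phi^-=\frac12\|x_p\|_2^2$ and $\phi^+=\phi_p$;
\item layer $t+2$ has positions $x_p$, with $\phi^-=\phi^+=\phi_p$;
\item layer $t+3$ is plain on $x'$.
\end{itemize}

{\bf Selecting layers.} We only use $\|o\|_2=O(M)$. With $e:=|\gamma-t'+\frac12|$, every cost in layer $t'$ is $\Lambda e^2\pm O((1+e)M^2)$. If $|\gamma-t|\leq0.1$, then $e\leq0.6$ for the layers $t$ and $t+1$, and $e\geq1.4$ for all others. If $\gamma=t-\frac12$, then $e=0$ for layer $t$, and $e\geq1$ for all others.

Let $\Lambda$ be a large constant times $M^2$. In both situations, every cost in the other layers then exceeds every cost in the selected layers by at least $1/2$. If there are no permutations, all layers are alike apart from the term $\Lambda e^2$. In that case $\Lambda=1$ suffices to put the other layers $1/2$ above the least cost of each selected layer.

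{\bf Equations of rounds.} We choose $(o,\gamma)$ according to the variables of the equation.
\begin{itemize}
\item For the single variable of cell $p$ in layer $t$, take $(p,t-\frac12)$.
\item For the four variables of adjacent cells $p,p'$ in layers $t$ and $t+1$, take $(\frac{p+p'}2,t)$.
\item For the two variables of cell $p$ in layers $t$ and $t+1$, take $o=p$. Their costs differ by $2\Lambda(\gamma-t)$, so some $\gamma$ with $|\gamma-t|\leq0.1$ gives any required ratio of weights in $[1/2,2]$.
\end{itemize}

{\bf Equations of moves.} Here we must tie the two variables of a cell $p$ in consecutive layers.
\begin{itemize}
\item For layers $t$ and $t+1$, take $(x_p,t)$. The two layers have identical costs, minimized at $p$.
\item For layers $t+1$ and $t+2$, take $(x'_p,t+1)$. The costs are again identical, and by Eq.~\eqref{eq:move} they are minimized at $p$.
\item For layers $t+2$ and $t+3$, take $o=x'_p$. Both layers have $\phi^-=\phi^+$, so both are minimized at $p$ for every $\gamma$. The two minima differ by $2\Lambda(\gamma-t-2)$ plus a fixed number of size $O(M^2)$. Hence they are equal for some $\gamma$ within $0.1$ of $t+2$.
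\end{itemize}

In every case, the variables of the equation receive weights in the right proportions, and every other variable costs at least $1/2$ more than one of them. This gives the bound on $P-P_0$. All logits are $O(\tau(M^2T+\Lambda T^2))$. Without permutations, $\phi^-=\phi^+$ and $\Lambda=1$, so they are $O(\tau(M^2+T^2))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\bf Cases (a) and (b).} The row sums of $A_0$ lie in $[1,4]$, so Lemma~\ref{lem:program} gives $\|P_0^{-1}\|\leq R_0=\kappa\cdot\poly(n)$. Apply Lemma~\ref{lem:realize} with $\tau=O(\log(n\kappa))$ large enough that $\|P-P_0\|\leq1/(10R_0)$. Then $\|P^{-1}\|\leq R:=10R_0/9$, and $n$ and $\beta$ are as stated. The construction takes nearly linear time.

A regression with response $g$ and $\epsilon=1/2$ returns $x$ with $\|Px-g\|_2\leq\frac12\|g\|_2$. So $\|x\|_2\leq\frac32R\|g\|_2$, and
\begin{align*}
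\|P_0x-g\|_2\leq\tfrac12\|g\|_2+\|P-P_0\|\cdot\|x\|_2\leq\tfrac23\|g\|_2.
\end{align*}
The matrix $P_0$ has at most four nonzeros per row, so we can compute the residual in $O(n)$ time and repeat with it. Start from the response that equals $c$ on the checks and $0$ elsewhere. In the exact solution, the loaded variables form $A^{-1}c$. After $O(\log(n\kappa/\delta))$ repetitions, they form a vector $z$ with $\|Az-c\|_2\leq\delta\|c\|_2$.

{\bf Case (c).} At site $(i,j)\in[m]^2$, place unknowns $z_{ij}$ and $y_{ij}$. With $y_{i0}:=0$, impose
\begin{align*}
z_{ij}=z_{i-1,j}\quad(i\geq2),\qquad y_{ij}=y_{i,j-1}+A_{ij}z_{ij},\qquad y_{im}=c_i.
\end{align*}
This is a grid system of order $2m^2$. Forward substitution shows that its inverse has norm at most $\kappa\cdot\poly(m)$, and that $(z_{1j})_j=A^{-1}c$. Now apply case (b) with $d=3$ and $N=m$. \qed

\end{document}
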